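\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{question}[lemma]{Question}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Norm Convergence of Projection Methods\\ Depends Only on the Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
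We show that the standard projection methods for finitely many intersecting closed convex sets in Hilbert space (cyclic, random, averaged, greedy, extrapolated parallel and relaxed) converge in norm from every starting point for exactly the same families of sets. The Douglas--Rachford method joins this list when one set is an affine subspace of finite codimension. In infinite codimension it can succeed where all the others fail, and fail where they all succeed.
\end{abstract}

\section{Introduction}

In the \emph{convex feasibility problem} one seeks a common point of closed convex subsets $C_1,\dots,C_m$ of a Hilbert space. \emph{Projection and reflection methods} build such a point from the projections onto the individual sets. The projections may be applied cyclically, greedily or at random, and they may be averaged, relaxed, extrapolated or replaced by reflections; see \cite{BaB96,BaC11}. The general theory gives weak convergence of the iterates.

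Norm convergence can fail, and this has been established one method at a time. Hundal \cite{H04} found a hyperplane and a cone for which alternating projections converge only weakly; see also \cite{MR03,BT26}. Bauschke, Matou\v{s}kov\'a and Reich \cite{BMR04} derived a counterexample for averaged projections. For the Douglas--Rachford method, B\`ui and Combettes \cite{BC20} gave an example with monotone operators, and B\`ui, Luo and Wang \cite{BLW26} recently treated Hundal's own sets by a detailed analysis of an orbit. An example of Quan and Patrinos is reported in \cite{BT26}.

Positive results are known for subspaces \cite{S95,MCB22}, for sets with some symmetry \cite{BK24}, and under regularity assumptions \cite{BaB93,BaB96,BNP15}. Borwein, Sims and Tam \cite{BST} asked how two sets must fit together for norm convergence to hold. For the positive cone of a Hilbert lattice and an affine subspace of finite codimension, they proved parallel theorems, under differing hypotheses, for alternating projections, for the Douglas--Rachford method, and for a family of relaxations containing both. Their results raise the question of whether the choice of method matters at all.

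\begin{quote}
Our aim is to show that norm convergence from every starting point is a single property of the sets, shared by the standard projection methods, and to determine how far this extends to the Douglas--Rachford method.
\end{quote}

Theorem~\ref{th:main} proves the first claim, assuming only that the sets intersect. In particular, the order of the sets, the weights and the relaxation parameters are irrelevant. Theorem~\ref{th:DR} adds the Douglas--Rachford method when one set is determined by finitely many linear measurements and the other is arbitrary. In this setting, a convergence theorem or a counterexample for one method is therefore one for all of them. Theorem~\ref{th:indep} shows that both implications fail in infinite codimension.

The closest precedent we know is the theory of asymptotic equivalence of Passty \cite{P81} and G\"uler \cite{G91}; see \cite{AP09,PS10}. It transfers norm convergence between a flow and its discretizations, and we borrow from it the idea of restarting one process from a late point of another. Its estimates do not apply to our methods, which need not discretize a common flow or even be nonexpansive. Instead, we compare two sequences by always advancing the one that is further from being feasible.

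Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:proj} treats projection methods, and Section~\ref{sec:DR} the Douglas--Rachford method, with applications to lattice and semidefinite cones. The limiting examples are in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:prelim}

Let $\H$ be a real Hilbert space. For a nonempty closed convex set $K$ we write $d_K$ for the distance function, $P_K$ for the projection, $P_K^\lambda:=I+\lambda(P_K-I)$ for the \emph{relaxed projection}, and $R_K:=2P_K-I$ for the \emph{reflection}. The sets $C_1,\dots,C_m$ are closed and convex, and $C:=\bigcap_iC_i\neq\emptyset$. Their \emph{residual} is the continuous convex function
$$g:=\max_{i}d_{C_i}.$$
When $m=2$ we call the sets $S$ and $A$, and $x_{n+1}:=P_AP_Sx_n$ is a \emph{von Neumann sequence}.

A sequence is \emph{Fej\'er monotone} with respect to a set if its distance to each point of the set is nonincreasing. It then converges in norm as soon as a subsequence converges in norm to a point of the set. We put
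$$\osc(x_n):=\lim_{k\to\infty}\ \sup_{n,n'\geq k}\|x_n-x_{n'}\|,$$
which vanishes exactly when $(x_n)$ converges in norm. Note that
\begin{equation}\label{eq:osc}
|\osc(x_n)-\osc(y_n)|\leq2\limsup_n\|x_n-y_n\|
\end{equation}
for bounded sequences.

\begin{fact}[Averaged iterations]\label{fact:KM}
Let $U:\H\to\H$ be nonexpansive with a fixed point, let $0<c<1$, and let $x_{n+1}:=cx_n+(1-c)Ux_n$. Then $x_{n+1}-x_n\to0$, and $(x_n)$ converges weakly to a fixed point of $U$.
\end{fact}
\begin{proof} See \cite[Section~5.2]{BaC11}. \end{proof}

\begin{fact}[Bauschke--Borwein]\label{fact:BB}
Let $S\cap A\neq\emptyset$. Every von Neumann sequence converges in norm if $0\in\operatorname{int}(S-A)$, or if $S$ is the positive cone of a Hilbert lattice and $A$ is a closed hyperplane.
\end{fact}
\begin{proof} See \cite{BaB93}. \end{proof}

We shall test the usual Fej\'er inequality at points outside the set.

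\begin{lemma}\label{lem:basic}
Let $K$ be nonempty, closed and convex, $x,z\in\H$, $0<\lambda\leq2$ and $\delta:=\|P_K^\lambda x-x\|$. Then
\begin{align}
\ip{x-P_Kx}{P_Kx-z}&\geq-d_K(x)\,d_K(z),\label{eq:normal}\\
\|P_K^\lambda x-z\|^2&\leq\|x-z\|^2-\tfrac{2-\lambda}{\lambda}\,\delta^2+2\delta\,d_K(z).\label{eq:basic}
\end{align}
\end{lemma}
\begin{proof}
The first inequality follows from $\ip{x-P_Kx}{P_Kx-P_Kz}\geq0$ and Cauchy--Schwarz. It gives $\ip{P_Kx-x}{x-z}\leq-d_K(x)^2+d_K(x)d_K(z)$. Expanding the left side of \eqref{eq:basic} and using $\delta=\lambda d_K(x)$ finishes the proof.
\end{proof}

\section{Equivalent Conditions for Norm Convergence}\label{sec:proj}

The following definition mentions no algorithm. We state it for a general function $h$, as this will be needed in Section~\ref{sec:ex}.

\begin{definition}\label{def:cost}
Let $D\subseteq\H$ be closed, and let $h:D\to[0,\infty[$ vanish somewhere. A sequence $(x_n)_{n\geq0}$ in $D$ has \emph{cost at most $E$} if $\liminf_nh(x_n)=0$ and there are $t_n\geq0$ with $\sum_nt_nh(x_n)\leq E$ and
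\begin{equation}\label{eq:step}
\|x_{n+1}-z\|^2\leq\|x_n-z\|^2+t_nh(z)\qquad(z\in D,\ n\geq0).
\end{equation}
The function $h$ is \emph{compatible} if every sequence of finite cost converges in norm. The sets $C_1,\dots,C_m$ are \emph{compatible} if their residual $g$ is, with $D=\H$.
\end{definition}

Cost refers to $g$ unless another function is named. A sequence of finite cost is bounded, and the costs of its tails tend to zero. Two functions which are bounded by multiples of each other have the same sequences of finite cost.

We consider the following methods. A \emph{scheme} is any one of them with its parameters, and any rule for breaking ties, fixed, so that only $x_0$ varies. Below, $0<\varepsilon\leq1$ and $q\geq1$ are constants.

\begin{ex}[Sequential projections]\label{ex:seq}
Let $x_{n+1}:=P_{C_{i_n}}^{\lambda_n}x_n$, where $\lambda_n\in[\varepsilon,2-\varepsilon]$ and the set
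$$G:=\big\{n\geq1:\{i_n,\dots,i_{n+q-1}\}=\{1,\dots,m\}\big\}$$
has positive lower density. This covers all cyclic and quasi-periodic orders. By the law of large numbers, it also covers almost every order drawn independently from a distribution charging each index.
\end{ex}

\begin{ex}[String averaging \cite{CEH01}]\label{ex:string}
Let $x_{n+1}:=\sum_sw_{n,s}T_{n,s}x_n$, where the weights $w_{n,s}\geq\varepsilon$ sum to one, each $T_{n,s}$ is a product of at most $q$ maps $P_{C_i}^\lambda$ with $\lambda\in[\varepsilon,2-\varepsilon]$, and every set is used in each iteration. Averaged projections, full cycles of projections and von Neumann sequences are special cases.
\end{ex}

\begin{ex}[Greedy and extrapolated projections]\label{ex:greedy}
The \emph{remotest set method} projects $x_n$ onto a set $C_i$ with $d_{C_i}(x_n)=g(x_n)$. \emph{Pierra's method} \cite{P84} uses $P:=\sum_iw_iP_{C_i}$, with fixed positive weights summing to one, and sets
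$$x_{n+1}:=x_n+\tau_n(Px_n-x_n),\qquad\tau_n:=\frac{\sum_iw_id_{C_i}(x_n)^2}{\|Px_n-x_n\|^2}\geq1,$$
with $\tau_n:=1$ if $x_n\in C$.
\end{ex}

\begin{ex}[Relaxed Douglas--Rachford sequences]\label{ex:relaxed}
For $a,b,c\in[0,1[$, the operator studied in \cite{BST} is
\begin{equation}\label{eq:Tabc}
T_{a,b,c}:=cI+(1-c)\big(bI+(1-b)R_A\big)\big(aI+(1-a)R_S\big).
\end{equation}
Let $x_{n+1}:=T_{a,b,c}x_n$, where at least two of $a,b,c$ are nonzero. The case $a=b=0$ is the subject of Section~\ref{sec:DR}.
\end{ex}

\begin{lemma}[Schemes have bounded cost]\label{lem:cost}
For each scheme there is a constant $L$ such that each of its sequences is Fej\'er monotone with respect to $C$ and has a subsequence, beginning with $x_0$, of cost at most $Ld_C(x_0)^2$. In Examples~\ref{ex:string}--\ref{ex:relaxed} one may take the whole sequence, and $g(x_n)\to0$.
\end{lemma}
\begin{proof}
Put $R:=d_C(x_0)$. For Examples~\ref{ex:string}--\ref{ex:relaxed} we find constants $\alpha,\beta>0$ and numbers $\Delta_n\geq0$ with
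\begin{equation}\label{eq:key}
\|x_{n+1}-z\|^2\leq\|x_n-z\|^2+\tau_n\big(2\Delta_ng(z)-\alpha\Delta_n^2\big),\qquad g(x_n)\leq\beta\Delta_n,
\end{equation}
where $\tau_n:=1$ except in Pierra's method. Taking $z=P_Cx_0$ then gives $\sum_n\tau_n\Delta_n^2\leq R^2/\alpha$. Hence $g(x_n)\to0$, and with $t_n:=2\tau_n\Delta_n$ the cost is at most $2\beta R^2/\alpha$.

\emph{String averaging.} Let $\ell_s$ be the sum of the step lengths made in computing $T_{n,s}x_n$. By \eqref{eq:basic},
$$\|T_{n,s}x_n-z\|^2\leq\|x_n-z\|^2-\tfrac{\varepsilon}{2q}\ell_s^2+2\ell_sg(z),$$
and $d_{C_i}(x_n)\leq\ell_s/\varepsilon$ if $C_i$ is used in $T_{n,s}$. By convexity, \eqref{eq:key} holds with $\Delta_n:=\sum_sw_{n,s}\ell_s$ and $\beta=\varepsilon^{-2}$.

\emph{Greedy and extrapolated projections.} For the remotest set method take $\Delta_n:=g(x_n)$. For Pierra's method take $\Delta_n^2:=\sum_iw_id_{C_i}(x_n)^2$. By \eqref{eq:normal}, $\ip{Px_n-x_n}{x_n-z}\leq-\Delta_n^2+\Delta_ng(z)$, and expanding the square gives \eqref{eq:key} with $\alpha=1$.

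\emph{Relaxed Douglas--Rachford sequences.} Let $y:=P_S^{2(1-a)}x_n$ and $y':=P_A^{2(1-b)}y$, so that $x_{n+1}=cx_n+(1-c)y'$. Put $\delta_1:=\|y-x_n\|$ and $\delta_2:=\|y'-y\|$. Then
\begin{align*}
\|x_{n+1}-z\|^2&=c\|x_n-z\|^2+(1-c)\|y'-z\|^2-c(1-c)\|y'-x_n\|^2\\
&\leq\|x_n-z\|^2+(1-c)\Big(2(\delta_1+\delta_2)g(z)-\Big[\tfrac{a}{1-a}\delta_1^2+\tfrac{b}{1-b}\delta_2^2+c(\delta_1-\delta_2)^2\Big]\Big).
\end{align*}
The form in square brackets is positive definite, since two of $a,b,c$ are nonzero. Also $d_S(x_n)=\delta_1/(2-2a)$ and $d_A(x_n)\leq\delta_1+\delta_2/(2-2b)$. So we may take $\Delta_n:=(1-c)(\delta_1+\delta_2)$.

\emph{Sequential projections.} Put $\delta_n:=\|x_{n+1}-x_n\|$. By \eqref{eq:basic}, $\sum_n\delta_n^2\leq2R^2/\varepsilon$ and \eqref{eq:step} holds with $t_n=2\delta_n$. For $n\in G$ we have $g(x_n)\leq(\delta_n+\dots+\delta_{n+q-1})/\varepsilon$, so $\sum_{n\in G}g(x_n)^2\leq2q^2R^2/\varepsilon^3$. Write $G=\{\nu_1<\nu_2<\cdots\}$; there is $M$ with $\nu_j\leq Mj$ for all $j$. Let $n_0:=0$, and for $k\geq1$ let $n_k$ minimize $g(x_n)$ over $n\in\{\nu_j:2^{k-1}\leq j<2^k\}$. The subsequence $(x_{n_k})$ satisfies \eqref{eq:step} with multipliers $t_k':=2\sum_{n_k\leq n<n_{k+1}}\delta_n$. Since $n_{k+1}\leq M2^{k+1}$,
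$$\sum_k2^{-k}(t_k')^2\leq8M\sum_n\delta_n^2,\qquad\sum_k2^kg(x_{n_k})^2\leq R^2+2\sum_{n\in G}g(x_n)^2.$$
Thus $g(x_{n_k})\to0$, and Cauchy--Schwarz bounds the cost by a multiple of $R^2$.
\end{proof}

The next lemma is the central observation. Two-index estimates are familiar from the theory of nonlinear semigroups \cite{K75}. Here we need only one path through the pairs of indices, chosen by comparing values of $h$.

\begin{lemma}[Comparison]\label{lem:compare}
In the setting of Definition~\ref{def:cost}, let $(x_n)$ and $(y_j)$ have costs at most $E$ and $F$, and let $\theta>0$. There are nondecreasing maps $k\mapsto n_k$ and $k\mapsto j_k$ of $\{0,1,\dots\}$ onto itself such that
$$\|x_{n_k}-y_{j_k}\|^2\leq\|x_0-y_0\|^2+\theta E+F/\theta\qquad(k\geq0).$$
\end{lemma}
\begin{proof}
Let $(t_n)$ and $(t_j')$ be the multipliers of the two sequences, and start at $(n,j)=(0,0)$. If $h(y_j)\leq\theta h(x_n)$, move to $(n+1,j)$. By \eqref{eq:step} with $z=y_j$, the squared distance grows by at most
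$$t_nh(y_j)\leq\theta\,t_nh(x_n).$$
Otherwise move to $(n,j+1)$. The squared distance then grows by at most
$$t_j'h(x_n)\leq t_j'h(y_j)/\theta.$$
Each term of each cost is used at most once, which gives the bound.

Suppose that the first index stalls at $n$. Then $h(y_j)>\theta h(x_n)$ for all large $j$, so $h(x_n)=0$. By \eqref{eq:step} with $z=x_n$, the first sequence is constant from $n$ on, and we may let its index run without changing any distance. The same applies if the second index stalls.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
In the setting of Definition~\ref{def:cost}, let $(x_n)$ have finite cost. If, for some $F$ and infinitely many $n$, a norm convergent sequence of cost at most $F$ starts at $x_n$, then $(x_n)$ converges in norm.

In particular, $h$ is compatible if a norm convergent sequence starts at each point of $D$, with cost bounded on bounded sets of starting points.
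\end{lemma}
\begin{proof}
Let $E_n\to0$ bound the cost of the tail starting at $x_n$. For the indices $n$ in question, Lemma~\ref{lem:compare} and \eqref{eq:osc} show that the oscillation of our sequence is at most $2(\theta E_n+F/\theta)^{1/2}$. Let $n\to\infty$, and then $\theta\to\infty$.
\end{proof}

\begin{theorem}[Norm convergence depends only on the sets]\label{th:main}
Let $C_1,\dots,C_m$ be closed convex subsets of a Hilbert space with a common point. The following are equivalent.
\begin{enumerate}[(a)]
\item The sets are compatible.
\item Some scheme of Examples~\ref{ex:seq}--\ref{ex:relaxed} converges in norm from every starting point.
\item Every scheme of Examples~\ref{ex:seq}--\ref{ex:relaxed} converges in norm from every starting point.
\end{enumerate}
(Example~\ref{ex:relaxed} applies when $m=2$.)
\end{theorem}
\begin{proof}
Assume (a). The subsequence given by Lemma~\ref{lem:cost} converges in norm, and its limit lies in $C$ because $g$ is continuous. Fej\'er monotonicity gives (c). Clearly (c) implies (b), and (b) implies (a) by Lemmas~\ref{lem:cost} and \ref{lem:transfer}.
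\end{proof}

\begin{remark}
Lemma~\ref{lem:transfer} also locates bad starting points. If the sequence $x_{n+1}=P_{C_m}\cdots P_{C_1}x_n$ does not converge in norm, then any given scheme fails when started at $x_n$, for all large $n$. Consequently, the probability that random projections started at $x_n$ converge in norm tends to zero.

Some restriction on the order in Example~\ref{ex:seq} is necessary. Cyclic projections onto subspaces converge in norm, but unrestricted products of three orthogonal projections need not \cite{KM14}.
\end{remark}

Even the sets matter only through the order of magnitude of their residual.

\begin{corollary}\label{cor:residual}
Suppose that the residuals $g$ and $g'$ of two families are bounded by multiples of each other on each bounded set. If one family is compatible, then so is the other.
\end{corollary}
\begin{proof}
The families have the same intersection. Let $D$ be a closed ball centred in it. For either family, the sequences of full cycles of projections started in $D$ remain in $D$ and have uniformly bounded cost relative to $g|_D$. Apply Lemma~\ref{lem:transfer} and Theorem~\ref{th:main}.
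\end{proof}

\section{The Douglas--Rachford Method in Finite Codimension}\label{sec:DR}

In this section $S$ and $A$ are closed convex sets with $S\cap A\neq\emptyset$, and
\begin{equation}\label{eq:cyl}
A+V=A\quad\text{for a closed subspace $V$ of codimension $N<\infty$.}
\end{equation}
This holds for affine subspaces of finite codimension, for finite intersections of closed half-spaces, and for any set $L^{-1}(B)$ with $L:\H\to\mathbb R^N$ bounded and linear and $B$ closed and convex. Let $Q$ be the projection onto $V^\perp$. By \eqref{eq:cyl},
\begin{equation}\label{eq:dA}
d_A(z)\leq\|Q(z-z')\|\qquad(z\in\H,\ z'\in A).
\end{equation}
Fix $0<c<1$. A \emph{Douglas--Rachford sequence} is given by $x_{n+1}:=cx_n+(1-c)R_AR_Sx_n$, and $(P_Sx_n)$ is its \emph{shadow}. The classical choice is $c=1/2$.

Section~\ref{sec:proj} does not apply directly, because $g(x_n)$ need not tend to zero. We work instead with averages of the shadow. Their constraint violations, suitably scaled, form a series in $V^\perp$ with bounded partial sums, whereas a cost estimate needs absolute convergence. The next two lemmas close this gap.

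\begin{lemma}\label{lem:trace}
Let $e_0,\dots,e_n$ and $v_0,\dots,v_n$ lie in an $N$-dimensional Euclidean space. Suppose that $\|e_k\|\leq r$ for all $k$, that $\|\sum_{k\in J}v_k\|\leq B$ for every interval $J$ of indices, and that $\ip{e_k}{v_j}\geq-\alpha_j$ whenever $j\leq k$, where $\alpha_j\geq0$. Then
$$\sum_k\ip{e_k}{v_k}\leq c_N\Big(rB+\sum_j\alpha_j\Big),\qquad c_N:=10^N-1.$$
\end{lemma}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. For $i\geq0$ put $r_i:=2^{-i}r$ and
$$J_i:=\Big\{k:r_i/2<\max_{l\geq k}\|e_l\|\leq r_i\Big\}.$$
These disjoint intervals contain every $k$ with $e_k\neq0$. Fix a nonempty $J_i$, put $\alpha:=\sum_{j\in J_i}\alpha_j$, and let $e$ be the vector $e_k$ with the last index in $J_i$. Then $\|e\|>r_i/2$ and $\ip{e}{v_j}\geq-\alpha_j$ on $J_i$. Hence
$$\sum_{j\in J_i}|\ip{e}{v_j}|\leq\sum_{j\in J_i}\ip{e}{v_j}+2\alpha\leq r_iB+2\alpha.$$
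For $k\in J_i$ write $e_k=\gamma_ke+e_k'$ with $e_k'\perp e$, so that $|\gamma_k|\leq2$ and $\|e_k'\|\leq r_i$. For $j\leq k$ in $J_i$ we have $\ip{e_k'}{v_j}\geq-\alpha_j-2|\ip{e}{v_j}|$. The induction hypothesis, applied to the $e_k'$ and the projections of the $v_j$ onto $e^\perp$, gives
$$\sum_{k\in J_i}\ip{e_k}{v_k}\leq2(r_iB+2\alpha)+c_{N-1}(3r_iB+5\alpha)\leq(4+5c_{N-1})(r_iB+\alpha).$$
Now sum over $i$, using $\sum_ir_i=2r$ and $2(4+5c_{N-1})\leq c_N$.
\end{proof}

\begin{lemma}[Cancellation by earlier terms]\label{lem:cancel}
Let $(v_k)_{k\geq0}\subseteq\mathbb R^N$ satisfy $\|\sum_{k\in J}v_k\|\leq B$ for all finite intervals $J$, and put $M:=10^N$. There are $\beta_{kj}\in[0,M]$ such that
$$\sum_k\Big\|v_k+\sum_{j<k}\beta_{kj}v_j\Big\|\leq MB.$$
\end{lemma}
\begin{proof}
For each $k$ choose the $\beta_{kj}$ to minimize the $k$th term, and call the minimum $\mu_k$. Write $t^-:=\max\{-t,0\}$. By the minimax theorem there is $e_k$ with $\|e_k\|\leq1$ and
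$$\mu_k=\ip{e_k}{v_k}-M\sum_{j<k}\ip{e_k}{v_j}^-.$$
In particular $\ip{e_k}{v_k}\geq0$. Given $n$, Lemma~\ref{lem:trace} applies with $\alpha_j:=\sum_{j<k\leq n}\ip{e_k}{v_j}^-$, and yields
$\sum_{k\leq n}\mu_k=\sum_{k\leq n}\ip{e_k}{v_k}-M\sum_j\alpha_j\leq MB$.
\end{proof}

Fix a closed ball $\B$ of radius $R$ centred at a point of $S\cap A$, and a Douglas--Rachford sequence with $x_0\in\B$. Put $\gamma:=2(1-c)\in{]0,2[}$ and
$$s_n:=P_Sx_n,\quad a_n:=P_AR_Sx_n,\quad u_n:=x_n-s_n,\quad w_n:=R_Sx_n-a_n,\quad r_n:=s_n-a_n.$$
Then $x_n,s_n\in\B$ and $\|u_n\|,\|w_n\|\leq R$. Moreover $r_n=u_n+w_n$ and $x_{n+1}=x_n-\gamma r_n$, while $w_n\in V^\perp$ by \eqref{eq:cyl}. Since $\gamma^2\leq2\gamma$ and $x_n-r_n=s_n-w_n=a_n+u_n$,
\begin{equation}\label{eq:DRid}
\|x_n-z\|^2-\|x_{n+1}-z\|^2\geq2\gamma\ip{r_n}{x_n-r_n-z}=2\gamma\big(\ip{u_n}{s_n-z}+\ip{w_n}{a_n-z}\big).
\end{equation}
By \eqref{eq:normal}, each of the last two inner products is at least $-Rg(z)$. Therefore
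\begin{gather}
\|x_{n+1}-z\|^2\leq\|x_n-z\|^2+8Rg(z),\label{eq:DRstep}\\
-Rg(z)\leq\ip{u_n}{s_n-z}\leq Rg(z)+\tfrac1{2\gamma}\big(\|x_n-z\|^2-\|x_{n+1}-z\|^2\big).\label{eq:cross}
\end{gather}

Let $M:=10^N$ and $\rho:=8M+1$. Divide $\{0,1,\dots\}$ into consecutive intervals $I_0,I_1,\dots$ with $|I_k|=\rho^k$, and write $\av_k$ for the mean over $n\in I_k$. Define
$$X_k:=\av_ks_n,\qquad\sigma_k:=\av_k\big(\|s_n-X_k\|^2+\|u_n\|^2\big)+8R^2\gamma^{-1}\rho^{-k}.$$

\begin{lemma}[Averaged shadows]\label{lem:blocks}
There are constants $K$ and $\Gamma$, depending only on $N,R,\gamma$, and points $Z_k\in\B$ such that
\begin{gather}
\|X_{k+1}-z\|^2+\sigma_{k+1}\leq\|X_k-z\|^2+\sigma_k+K\rho^kg(z)\qquad(z\in\B),\label{eq:Xstep}\\
\Gamma_l:=\sum_{k\geq l}\big(\rho^kg(Z_k)+\|Z_k-X_k\|^2\big)\leq\Gamma\qquad(l\geq0).\label{eq:Gamma}
\end{gather}
\end{lemma}
\begin{proof}
For $z\in\B$ we have
$$\av_k\|x_n-z\|^2=\|X_k-z\|^2+\av_k\big(\|s_n-X_k\|^2+\|u_n\|^2\big)+2\av_k\ip{u_n}{s_n-z}.$$
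By \eqref{eq:cross}, the last term lies between $-2Rg(z)$ and $2Rg(z)+4R^2\gamma^{-1}\rho^{-k}$. By \eqref{eq:DRstep},
$$\av_{k+1}\|x_n-z\|^2\leq\av_k\|x_n-z\|^2+16R\rho^{k+1}g(z).$$
Together these give \eqref{eq:Xstep} with $K:=20R\rho$.

Put $v_k:=\sum_{n\in I_k}Qr_n=\rho^kQ(X_k-\av_ka_n)$. Since $\gamma r_n=x_n-x_{n+1}$, sums of consecutive $v_k$ have norm at most $2R/\gamma$. Take $\beta_{kj}$ from Lemma~\ref{lem:cancel}, and define
$$Z_k:=\frac{X_k+\sum_{j<k}\beta_{kj}\rho^{j-k}X_j}{1+\sum_{j<k}\beta_{kj}\rho^{j-k}}\in S\cap\B.$$
The same convex combination of the points $\av_ja_n$ lies in $A$. So \eqref{eq:dA} gives $\rho^kg(Z_k)\leq\|v_k+\sum_{j<k}\beta_{kj}v_j\|$, whence $\sum_k\rho^kg(Z_k)\leq2MR/\gamma$.

Let $\eta_k:=\|Z_k-X_k\|$ and $\delta_k:=\|X_{k+1}-X_k\|$. Then
$$\eta_k\leq M\sum_{j<k}\rho^{j-k}(\delta_j+\dots+\delta_{k-1})\leq2M\sum_{i<k}\rho^{i-k}\delta_i.$$
As $2M/(\rho-1)=1/4$, Young's convolution inequality gives $\sum_{k\leq l}\eta_k^2\leq\frac1{16}\sum_{k\leq l}\delta_k^2$ for every $l$. On the other hand, \eqref{eq:Xstep} with $z=Z_k$ gives
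$$\delta_k^2\leq2\|X_{k+1}-Z_k\|^2+2\eta_k^2\leq4\eta_k^2+2(\sigma_k-\sigma_{k+1})+2K\rho^kg(Z_k).$$
Summing, we get $\frac34\sum_{k\leq l}\delta_k^2\leq2\sigma_0+4KMR/\gamma$. Since $\sigma_0\leq R^2+8R^2/\gamma$, this proves \eqref{eq:Gamma}.
\end{proof}

The following lemma takes the place of Lemma~\ref{lem:compare}.

\begin{lemma}[Comparison for averaged shadows]\label{lem:DRcompare}
Let $\theta>0$, and let $(Y_k)_{k\geq l}\subseteq\B$ satisfy $\|Y_{k+1}-z\|^2\leq\|Y_k-z\|^2+\theta\rho^kg(z)$ for all $z$. Put
$$F:=\sum_{k\geq l}\big(\|Y_{k+1}-Y_k\|^2+\theta\rho^kg(Y_{k+1})\big).$$
Then, for $k\geq l$,
$$\|X_k-Y_k\|^2\leq\|X_l-Y_l\|^2+\sigma_l-\sigma_k+\theta\Gamma_l+(K+1)F/\theta.$$
\end{lemma}
\begin{proof}
The affine function $z\mapsto\|Y_{k+1}-z\|^2-\|Y_k-z\|^2$ has Lipschitz constant $2\|Y_{k+1}-Y_k\|$. Comparing its values at $X_k$ and $Z_k$, we obtain
$$\|X_k-Y_{k+1}\|^2\leq\|X_k-Y_k\|^2+\theta\big(\rho^kg(Z_k)+\|Z_k-X_k\|^2\big)+\|Y_{k+1}-Y_k\|^2/\theta.$$
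Add \eqref{eq:Xstep} with $z=Y_{k+1}$, and sum.
\end{proof}

\begin{lemma}[From averages to iterates]\label{lem:tauber}
If $(X_k)$ converges in norm, then so does $(x_n)$.
\end{lemma}
\begin{proof}
The limit $\bar s$ of $(X_k)$ lies in $S\cap A$ by \eqref{eq:Gamma}, so $\ell:=\lim_n\|x_n-\bar s\|^2$ exists. For any $j$ and $n$ we have $\ip{u_n}{s_n-s_j}\geq0$ and $\ip{w_n}{a_n-s_j}\geq-\ip{w_n}{r_j}$. Since $w_n\in V^\perp$, \eqref{eq:DRid} yields
$$\|x_{n+1}-s_j\|^2\leq\|x_n-s_j\|^2+2\ip{w_n}{Qx_j-Qx_{j+1}}.$$
Write $I_k=\{\nu_k,\dots,\nu_{k+1}-1\}$. Sum over $j\leq n<\nu_{k+1}$, average over $j\in I_k$, and exchange the two sums. By convexity,
$$\|x_{\nu_{k+1}}-X_k\|^2\leq\av_k\|u_n\|^2+2\av_k\ip{w_n}{Qx_{\nu_k}-Qx_{n+1}}.$$
The left side tends to $\ell$. The last term tends to zero, because $(x_n)$ converges weakly and $Q$ has finite rank. Thus $\liminf_k\av_k\|u_n\|^2\geq\ell$. As $\|s_n-\bar s\|^2+\|u_n\|^2\leq\|x_n-\bar s\|^2$, it follows that $\av_k\|s_n-\bar s\|^2\to0$. So a subsequence of $(s_n)$ converges in norm.

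Now $x_n=s_n+r_n-w_n$, where $r_n\to0$ and $(w_n)$ is bounded in the finite dimensional space $V^\perp$. Hence a subsequence of $(x_n)$ converges in norm. Its limit is a fixed point by Fact~\ref{fact:KM}, and Fej\'er monotonicity with respect to the fixed points finishes the proof.
\end{proof}

\begin{theorem}[Douglas--Rachford versus von Neumann]\label{th:DR}
Let $S$ and $A$ be intersecting closed convex sets, with $A$ satisfying \eqref{eq:cyl}, and let $0<c<1$. The following are equivalent.
\begin{enumerate}[(a)]
\item Every von Neumann sequence converges in norm; that is, $S$ and $A$ are compatible.
\item Every Douglas--Rachford sequence converges in norm.
\item The shadow of every Douglas--Rachford sequence converges in norm.
\end{enumerate}
\end{theorem}
\begin{proof}
We pass through a third method. Given $\theta>0$, $l\geq0$ and $y_l\in\B$, let $y_{k+1}$ minimize $\|y-y_k\|^2+\theta\rho^kg(y)$ for $k\geq l$. By strong convexity,
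\begin{equation}\label{eq:prox}
\|y_{k+1}-z\|^2+f_k\leq\|y_k-z\|^2+\theta\rho^kg(z),\qquad f_k:=\|y_{k+1}-y_k\|^2+\theta\rho^kg(y_{k+1}).
\end{equation}
This \emph{proximal sequence} stays in $\B$ and has $\sum_kf_k\leq R^2$. Its cost is therefore at most $\theta\rho^lR+\rho R^2$.

(a)$\Rightarrow$(b). Fix a Douglas--Rachford sequence, and choose $\B$ containing $x_0$. For any $\theta$ and $l$, the proximal sequence with $y_l=X_l$ converges in norm by (a). By Lemma~\ref{lem:DRcompare} and \eqref{eq:osc},
$$\tfrac14\osc(X_k)^2\leq\sigma_l-\liminf_k\sigma_k+\theta\Gamma_l+(K+1)R^2/\theta.$$
Let $l\to\infty$ along a subsequence for which $\sigma_l\to\liminf_k\sigma_k$, noting that $\Gamma_l\to0$. Then let $\theta\to\infty$. We find that $(X_k)$ converges in norm, and Lemma~\ref{lem:tauber} applies.

(b)$\Rightarrow$(c). The map $P_S$ is continuous.

(c)$\Rightarrow$(a). Let $(y_j)_{j\geq0}$ be the proximal sequence with parameters $\rho^j$ and an arbitrary starting point, and choose $\B$ containing $y_0$. By Lemma~\ref{lem:transfer}, it suffices to show that $(y_j)$ converges in norm. Fix $l,i\geq1$, and consider the Douglas--Rachford sequence with $x_0:=y_i$. Its averaged shadows $X_k$ converge by (c). Apply Lemma~\ref{lem:DRcompare} with
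$$\theta:=\rho^{-l},\qquad Y_k:=y_{\max\{i,\,k-l\}}\quad(k\geq l).$$
Its hypothesis holds by \eqref{eq:prox}, and
$$F=\sum_{j<i}\rho^jg(y_i)+\sum_{j\geq i}f_j\leq2\sum_{j\geq i-1}f_j.$$
We obtain
$$\tfrac14\osc(y_j)^2\leq\|X_l-y_i\|^2+\sigma_l+\rho^{-l}\Gamma+(K+1)\rho^lF.$$
Keep $l$ fixed and let $i\to\infty$; the constants $K$ and $\Gamma$ do not depend on $i$. Then $F\to0$. For each $n\in I_l$, \eqref{eq:DRstep} gives $\|x_n-y_i\|^2\leq8Rn\,g(y_i)\to0$, and so $\|u_n\|\leq\|x_n-y_i\|+g(y_i)\to0$. Hence $\|X_l-y_i\|\to0$ and $\sigma_l\to8R^2\gamma^{-1}\rho^{-l}$. It follows that
$$\tfrac14\osc(y_j)^2\leq(8R^2/\gamma+\Gamma)\rho^{-l}$$
for every $l$, so $(y_j)$ converges in norm.
\end{proof}

\begin{corollary}[The three-parameter family]\label{cor:abc}
Let $S$ and $A$ be as in Theorem~\ref{th:DR}, and let $a,b,c\in[0,1[$ satisfy $c>0$ or $ab>0$. The iterates of $T_{a,b,c}$ converge in norm from every starting point if and only if $S$ and $A$ are compatible.
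\end{corollary}
\begin{proof}
Use Theorem~\ref{th:DR} if $a=b=0$, and Theorem~\ref{th:main} otherwise.
\end{proof}

The parameter range is exact: if $c=ab=0$, the iteration can oscillate for two perpendicular lines in the plane.

\begin{remark}[Hilbert lattices]
Let $S$ be the positive cone of a Hilbert lattice and $A$ an affine subspace of finite codimension meeting it. Norm convergence was conjectured for von Neumann sequences in \cite{BaB93}, and for the one-parameter family $1-a=1-b=1/(2-2c)$ in \cite[Conjecture~5.1]{BST}. Corollary~\ref{cor:abc} does not say for which $A$ these statements hold. It shows that they are equivalent for each individual $A$. It also shows that the conditions given for von Neumann sequences in \cite[Section~3]{BST} suffice for the whole range above, with no relation between $a,b,c$.
\end{remark}

\begin{remark}[Hundal's sets]
The hyperplane and cone of \cite{H04} are not compatible, nor are those of \cite{BT26}. Hence every scheme of Section~\ref{sec:proj} fails for these same sets, and so does the Douglas--Rachford method for every $0<c<1$. For Hundal's sets and $c=1/2$, the last conclusion is due to \cite{BLW26}, where an explicit starting point is given. (The reflections are taken there in the opposite order, and the two iterations are conjugate under $R_A$.)
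\end{remark}

To prove convergence one may now choose the most convenient method. As an illustration, we give a noncommutative counterpart of the hyperplane theorems of \cite{BaB93,BST}.

\begin{corollary}[Semidefinite feasibility]
Let $\H$ be the space of self-adjoint Hilbert--Schmidt operators on a separable Hilbert space, $S$ its cone of positive operators, and $A$ a closed hyperplane meeting $S$. Then every scheme, and every Douglas--Rachford sequence, converges in norm.
\end{corollary}
\begin{proof}
It suffices to treat a von Neumann sequence $(x_n)$. Write $A=\{x:\ip{v}{x}=\beta\}$ with $\|v\|=1$. If $\beta$ is interior to the interval $\ip{v}{S}$, then Fact~\ref{fact:BB} applies. Otherwise $\beta=0$, and we may assume $v\in S$. Then $s_n:=P_Sx_n$ satisfies $s_{n+1}=(s_n-t_nv)^+$ with $t_n:=\ip{v}{s_n}\geq0$, so that $s_{n+1}^2=s_{n+1}(s_n-t_nv)$. If $\Pi$ is an orthogonal projection commuting with $v$, then $v\Pi$ is positive, and
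$$\|s_{n+1}\Pi\|^2=\tr(\Pi s_{n+1}s_n)-t_n\tr(s_{n+1}v\Pi)\leq\|s_{n+1}\Pi\|\,\|s_n\Pi\|.$$
Let $\Pi_k$ project onto the first $k$ vectors of an orthonormal eigenbasis of $v$. Then
$$\sup_n\|s_n-\Pi_ks_n\Pi_k\|\leq2\|s_0(I-\Pi_k)\|\to0\qquad(k\to\infty).$$
Thus $(s_n)$, and with it $(x_n)$, is relatively compact. Since $g(x_n)\to0$, Fej\'er monotonicity gives norm convergence.
\end{proof}

\section{Limiting Examples}\label{sec:ex}

We now show that neither direction of Theorem~\ref{th:DR} survives without \eqref{eq:cyl}. In this section $T:=(I+R_AR_S)/2$, and $e_1,e_2,\dots$ is the standard basis of $\ell^2$.

Our first example uses slow rotations from $e_j$ to $e_{j+1}$, as in the constructions of Baillon \cite{B78} and Hundal \cite{H04}. For $j\geq1$ and $0<\alpha\leq\pi/2$, the function
$$\psi_{j,\alpha}(x):=\max\{x_j\sin\alpha-x_{j+1}\cos\alpha,\,0\}$$
is the distance to a half-space of $\ell^2$. On $\ell^2_+$ it is nondecreasing in $\alpha$. A \emph{chain} is obtained by choosing, for each \emph{stage} $j$, finitely many angles $0<\alpha_1<\dots<\alpha_n=\pi/2$, and listing all the functions $\psi_{j,\alpha_i}$ lexicographically as $\psi_1,\psi_2,\dots$. Let $\Delta_l$ be the increment $\alpha_i-\alpha_{i-1}$ belonging to $\psi_l$, where $\alpha_0:=0$.

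\begin{lemma}[Chains]\label{lem:chain}
Let $0<\theta_{l+1}\leq\theta_l/2$, and let $h:\ell^2_+\to[0,\infty[$ satisfy
$$\sup_l\theta_l\psi_l\leq h\leq L\sum_l\theta_l\psi_l$$
for some $L$. Then $h$ is compatible if and only if $\sum_l\Delta_l^2=\infty$.
\end{lemma}
\begin{proof}
Given $y_0\in\ell^2_+$, let $y_l$ be the projection of $y_{l-1}$ onto $\{\psi_l=0\}$, and put $\delta_l:=\|y_l-y_{l-1}\|$. The sequence stays in $\ell^2_+$, and its $j$th coordinate is zero once stage $j$ is complete. Hence $\psi_i(y_{l-1})=0$ for $i<l$, while $\psi_i(y_{l-1})\leq\delta_l+\dots+\delta_i$ for $i\geq l$. Therefore
$$h(y_{l-1})\leq2L\theta_l\sum_{i\geq l}2^{l-i}\delta_i.$$
By \eqref{eq:basic}, $\sum_l\delta_l^2\leq\|y_0\|^2$, and the step from $y_{l-1}$ to $y_l$ satisfies \eqref{eq:step} with multiplier $2\delta_l/\theta_l$. So the cost is at most $8L\|y_0\|^2$. By Lemma~\ref{lem:transfer}, $h$ is compatible exactly when all these sequences converge in norm.

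Stage $j$ maps $e_j$ to $(\prod\cos\Delta_l)e_{j+1}$, the product being taken over that stage, and earlier stages fix $e_j$. If $\sum_l\Delta_l^2<\infty$, the sequence starting at $e_j$ therefore does not converge in norm when $j$ is large. If $\sum_l\Delta_l^2=\infty$, then $y_l\to0$ for finitely supported $y_0$, since such a point is eventually mapped to a multiple of some $e_j$. By nonexpansivity, $y_l\to0$ for every $y_0\in\ell^2_+$.
\end{proof}

\begin{ex}[Only Douglas--Rachford converges]\label{ex:DRwins}
Let $q_j$ be the least positive integer with $4^{q_j}\geq j$. Then $4^{q_j}\leq4j$, and
$$\sum_j\frac1{jq_j^2}<\infty,\qquad\sum_j\frac1{jq_j}=\infty.$$
Take the chain whose $j$th stage has $jq_j^2$ equally spaced angles, and split this stage into $jq_j$ consecutive \emph{runs} of length $q_j$. Define
$$f_0:=\sum_{l\text{ last in its run}}2^{-l}\psi_l,\qquad f_j:=\sum_{l\text{ in stage }j}2^{-l}\psi_l\quad(j\geq1).$$
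The map $\Phi:=(f_0,f_1,\dots)$ from $\ell^2$ to $W:=\ell^2(\{0,1,\dots\})$ is $2$-Lipschitz, and its coordinates are nonnegative and sublinear. In $\H:=\ell^2\times W$ consider the closed convex cone and the closed subspace
$$S:=\{(x,w):x\geq0,\ w\geq\Phi(x)\},\qquad A:=\ell^2\times\{0\}.$$

\emph{The sets are not compatible.} Von Neumann sequences starting in $D:=\ell^2_+\times\{0\}$ stay there. If they all converged in norm, then $g|_D$ would be compatible, by Lemmas~\ref{lem:cost} and \ref{lem:transfer}. But $\frac13\|\Phi(x)\|\leq g(x,0)\leq\|\Phi(x)\|$ for $x\geq0$, so
$$\sup_l2^{-l}\psi_l(x)\leq3g(x,0)\leq6\sum_l2^{-l}\psi_l(x).$$
As $\sum_l\Delta_l^2=\sum_j\pi^2/(4jq_j^2)<\infty$, this contradicts Lemma~\ref{lem:chain}.

\emph{If $\lambda\in W$ has $\lambda\geq0$ and $\lambda_0>0$, then $h:=\ip{\lambda}{\Phi(\cdot)}$ is compatible on $\ell^2_+$.} Replacing $h$ by a function comparable to it, we may assume that $\lambda_0=1$ and all $\lambda_j\leq1$. We pass to a subchain. In each run of stage $j$, keep the last index $l^*$ and give it weight $2^{-l^*}$. Keep any other index $l$ of the run, with weight $\lambda_j2^{-l}$, exactly when this weight is at least $2\cdot2^{-l^*}$. Each kept weight is then at most half the preceding one. The discarded terms of a run have total coefficient less than $4\cdot2^{-l^*}$ in $h$, and satisfy $\psi_l\leq\psi_{l^*}$. So Lemma~\ref{lem:chain} applies to the subchain with $L=6$.

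If $\lambda_j<2^{-q_j}$, then only the last indices of runs are kept in stage $j$, and this stage contributes $\pi^2/(4jq_j)$ to the sum of squared increments. The remaining stages have $1/j\leq4\lambda_j^2$, so the sum of $1/j$ over them is finite. The sum of squared increments therefore diverges, and $h$ is compatible.

\emph{Every Douglas--Rachford sequence converges in norm.} Write the sequence as $(\xi_n,-\mu_n)$. By the form of $A$, there are $w_n\geq\Phi(\xi_{n+1})\geq0$ with
$$P_S(\xi_n,-\mu_n)=(\xi_{n+1},w_n),\qquad\mu_{n+1}=\mu_n+w_n.$$
The vector $(\xi_n-\xi_{n+1},-\mu_{n+1})$ is normal to $S$ at $(\xi_{n+1},w_n)$. Since $S$ is invariant under increasing $w$, we have $\mu_{n+1}\geq0$. The bounded increasing sequence $(\mu_n)$ converges in norm to some $\lambda\geq0$. Put $h:=\ip{\lambda}{\Phi(\cdot)}$. Testing the normal vector against $(x,\Phi(x))\in S$ gives
$$\|\xi_{n+1}-x\|^2\leq\|\xi_n-x\|^2+2\ip{\mu_{n+1}}{\Phi(x)-w_n}\leq\|\xi_n-x\|^2+2h(x)\qquad(x\in\ell^2_+).$$
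Moreover $\sum_{n\geq1}h(\xi_n)\leq\sum_{n\geq0}\ip{\lambda}{w_n}=\ip{\lambda}{\lambda-\mu_0}$. So $(\xi_n)_{n\geq1}$ has finite cost relative to $h$, and converges in norm if $\lambda_0>0$. If $\lambda_0=0$, then $0\leq\mu_1\leq\mu_2\leq\lambda$ forces $f_0(\xi_2)=0$. Since $\psi_{j,\pi/2}(x)=x_j$ on $\ell^2_+$, this means $\xi_2=0$, and then $\xi_n=0$ for all $n\geq2$.
\end{ex}

For the opposite phenomenon we use the rotation of Douglas--Rachford iterates, which appears for two lines in \cite{BBNPW} and for the lattice cone in \cite[Section~4]{BST}.

\begin{ex}[Only Douglas--Rachford fails]\label{ex:DRloses}
Given angles $(\omega_1,\omega_2,\omega_3,\dots)=(\theta_1,\phi_1,\theta_2,\dots)$ in $[0,\pi/4]$, define in $\ell^2$ the vectors $q_0:=e_1$ and, for $j\geq1$,
\begin{align*}
a_j&:=\cos\theta_j\,e_{2j-1}-\sin\theta_j\,e_{2j},&n_j&:=\sin\theta_j\,e_{2j-1}+\cos\theta_j\,e_{2j},\\
p_j&:=\cos\phi_j\,e_{2j}+\sin\phi_j\,e_{2j+1},&q_j&:=-\sin\phi_j\,e_{2j}+\cos\phi_j\,e_{2j+1}.
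\end{align*}
Let $A$ be the closed span of the $a_j$, so that the $n_j$ span $A^\perp$. Let $S$ be the positive cone of the orthonormal basis $q_0,p_1,q_1,p_2,\dots$. This is a Hilbert lattice cone, and it contains every $e_{2j-1}$.

\emph{Quarter turns.} Suppose that $s\in S$ and $s'\in-S$ are orthonormal, and that $R_A$ acts on their span as the reflection in the line through $\cos\psi\,s+\sin\psi\,s'$. On the quadrant $\mathbb R_+s+\mathbb R_+s'$, the map $R_S$ is the reflection in $\mathbb Rs$. There $T$ is $\cos\psi$ times the rotation through $\psi$. If $|\psi|=\pi/(2k)$, it follows that $T^ks=(\cos\psi)^ks'$ when $\psi>0$, and $T^ks'=(\cos\psi)^ks$ when $\psi<0$. Also $1-(\cos\psi)^k\leq|\psi|$. We use this in two ways.
\begin{enumerate}[(i)]
\item If $\phi_j=0$ and $\theta_j=\pi/(2k)$, take $s=e_{2j-1}$, $s'=-e_{2j}$ and $\psi=\theta_j$. Then $\|T^ke_{2j-1}+e_{2j}\|\leq\theta_j$.
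\item If $\theta_{j+1}=0$ and $\cos\theta_j\sin\phi_j=\sin\chi$ with $\chi=\pi/(2k)$, take $s=q_j$ and define $s'\in-S$ by
$$\cos\chi\,s':=-n_j-\sin\chi\,q_j=-(\sin\theta_j\,e_{2j-1}+\cos\theta_j\cos\phi_j\,p_j).$$
Since $P_{A^\perp}q_j=-\sin\chi\,n_j$, the hypothesis holds with $\psi=-\chi$. We have $\chi\leq\phi_j$, $\|s'+e_{2j}\|\leq\chi+\theta_j$ and $\|s-e_{2j+1}\|\leq\phi_j$. Hence $\|T^k(-e_{2j})-e_{2j+1}\|\leq\theta_j+3\phi_j$.
\end{enumerate}

\emph{Choice of the angles.} Put $b_i:=(-1)^{i+1}e_i$ and $\omega_0:=0$. Given $\omega_1,\dots,\omega_{i-1}$, (i) and (ii) provide arbitrarily small $\omega_i>0$, and an integer $k_i\geq1$, such that $\|T^{k_i}b_i-b_{i+1}\|\leq\omega_{i-1}+3\omega_i$ when all later angles are zero. For fixed $k$ and $x$, the point $T^kx$ depends continuously on the angles in the supremum norm, because $S$ and $A$ are images of fixed sets under orthogonal operators which do. We may therefore choose the angles successively, with $0<\omega_i\leq100^{-i}$ and $\omega_{i+1}\leq\omega_i/4$, so small that the final operator satisfies
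$$\|T^{k_i}b_i-b_{i+1}\|\leq\omega_{i-1}+4\omega_i\qquad(i\geq1).$$
These errors sum to less than $1/10$. By nonexpansivity, the Douglas--Rachford sequence starting at $e_1$ passes within $1/10$ of every $e_{2j-1}$. So does its shadow, since $e_{2j-1}\in S$. Neither converges in norm.

\emph{The sets are compatible.} Let $A_+:=\{\sum_j\xi_ja_j:\xi\in\ell^2_+\}$. For $x=\sum_j\xi_ja_j\in A_+$ we have $\ip{x}{q_j}\geq0$ and $\ip{x}{p_j}=\beta_j\xi_{j+1}-\alpha_j\xi_j$, where $\alpha_j:=\cos\phi_j\sin\theta_j$ and $\beta_j:=\sin\phi_j\cos\theta_{j+1}\leq\alpha_j/2$. Thus $P_AP_Sx$ has coefficients
$$\xi_j'=\xi_j-\alpha_j\kappa_j+\beta_{j-1}\kappa_{j-1},\qquad\kappa_j:=\max\{\alpha_j\xi_j-\beta_j\xi_{j+1},0\},$$
the last term of $\xi_1'$ being absent. It follows that $\xi'\geq0$ and $\sum_j2^j\xi_j'\leq\sum_j2^j\xi_j$. If $\xi$ is finitely supported, the von Neumann sequence is therefore relatively compact, and so converges in norm. By nonexpansivity and \eqref{eq:osc}, any von Neumann sequence $(x_n)$ then has oscillation at most $2\inf_nd_{A_+}(x_n)$.

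Finally, for $x=\sum_j\xi_ja_j\in A$ we have $\xi_j\cos\theta_j=\ip{x}{e_{2j-1}}$, while $\ip{P_Sx}{e_{2j-1}}\geq0$. Hence $d_{A_+}(x_n)\leq\sqrt2\,d_S(x_n)$ for $n\geq1$, and this tends to zero.
\end{ex}

Together with Theorem~\ref{th:main}, the two examples prove the following.

\begin{theorem}[Independence in infinite codimension]\label{th:indep}
Each of the following occurs for some closed convex cone $S$ and closed subspace $A$ of a separable Hilbert space.
\begin{enumerate}[(a)]
\item Every classical Douglas--Rachford sequence converges in norm, but each scheme of Section~\ref{sec:proj} fails to converge in norm from some starting point.
\item Each scheme of Section~\ref{sec:proj} converges in norm from every starting point, but some classical Douglas--Rachford sequence and its shadow do not. Here $S$ can be a Hilbert lattice cone.
\end{enumerate}
\end{theorem}

\section{Conclusion}

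For consistent convex feasibility problems, one property of the residual decides whether the standard projection methods converge in norm. It also decides the question for the Douglas--Rachford method when one constraint involves only finitely many linear measurements, but not in general.

Our criterion is still phrased in terms of sequences, and we have not found a purely geometric description of compatible sets. By Corollary~\ref{cor:residual}, such a description would have to be insensitive to bounded distortions of the residual. We do not know whether the same holds for distortions of the inner product, which is to ask whether preconditioning can ever restore norm convergence.

\begin{question}
If $C_1,\dots,C_m$ are compatible and $L:\H\to\H$ is a linear isomorphism, must $L(C_1),\dots,L(C_m)$ be compatible?
\end{question}

\end{document}
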